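\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blockdiag}{blockdiag}

\title{\LARGE\bf An elementary proof of local convergence to optimal
dispatch in lossless networks of sixth-order synchronous machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Stegink, De Persis and
van der Schaft on lossless networks of sixth-order synchronous machines
with constant demand, quadratic costs and a consensus based frequency
controller. The theorem states that trajectories starting near a steady
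state with positive definite energy Hessian approach the set of optimal
steady states. An eigenvector computation and a scalar differential
inequality take the place of shifted passivity and LaSalle's invariance
principle. The same argument shows that each such trajectory converges
exponentially to a single point. It does not need the inequality
between machine time constants and reactances used in the original
proof.
\end{abstract}

\section{INTRODUCTION}

After a change in load, the generators of a power network must restore
the nominal frequency, and they should share the new load at least
cost. Distributed integral controllers can do both without measuring
the demand. Their stability depends on the machine dynamics, so it is
useful to have proofs that remain short for detailed machine models.

Trip, B\"urger and De Persis \cite{trip} analyzed such a controller for
third-order machines. Stegink, De Persis and van der Schaft
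\cite[Theorem~1]{source} treated sixth-order machines in a lossless
network with constant demand. They proved convergence to the set of
optimal steady states from a neighborhood of any steady state where the
Hessian of the energy is positive definite. Their proof, the only one
we know for this closed loop, has four stages. A Schur complement shows
that the windings dissipate energy if the time constants and reactances
satisfy an inequality. The energy is then shifted to a local storage
function. This function supplies a compact forward invariant
neighborhood. Finally, LaSalle's principle is applied and the largest
invariant set without dissipation is identified. The same authors
develop the underlying energy functions further in \cite{energy}.

More is known for models of lower order. For the swing equations with
constant voltages, Weitenberg, De Persis and Monshizadeh \cite{weit}
obtain exponential convergence by adding two small cross terms to the
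shifted energy. For two-axis machines with constant mechanical power,
Nishino, Onishi and Ishizaki \cite{nishino} give a stability criterion
that does not involve time constants. They use a shifted energy for
sufficiency and the linearization for necessity.

Here we estimate the velocity of the state. Lyapunov's indirect method
does not apply directly, since each independent cycle of the network
gives the Jacobian a zero eigenvalue. The velocity, however, stays in a
fixed subspace, and a few lines of linear algebra show that the
Jacobian is Hurwitz on it. Hence the velocity decays exponentially, and
one integration gives both boundedness and convergence of the nonlinear
trajectory.

Our contribution is this proof of \cite[Theorem~1]{source}. It needs
none of the four stages above. Beyond linear algebra and calculus, it
uses only the existence and continuation of solutions of differential
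equations and the decay of $e^{Ft}$ for a Hurwitz matrix $F$. Under the
same Hessian assumption it gives local exponential convergence to a
point, for all positive time constants.

The general techniques are classical. The first step of the eigenvector
computation is standard for dissipative Hamiltonian matrices
\cite{gillis,mehl}. Estimating a quadratic form of the velocity is
Krasovskii's method, see \cite{markus}, and convergence is deduced from
finite arc length in \cite{bhat}. A general linearization principle for
manifolds of equilibria, which we do not need, is given in
\cite{pruss}. The ingredient specific to this model is a diagonal
correction of the inverse Hessian that makes the winding dissipation
diagonal. The idea of working with the inverse comes from the negative
imaginary lemma \cite{lanzon}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:cl} the
closed loop. The proof occupies Sections~\ref{sec:lin}
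and~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:model}

The model is that of \cite{source}. There are $n$ machines, joined by
$m$ purely inductive lines that form a connected graph with incidence
matrix $D\in\mathbb R^{n\times m}$. The variables are the momenta
$p=M\omega$, where $\omega\in\mathbb R^n$ is the frequency deviation,
the angle differences $\eta\in\mathbb R^m$, and the transient and
subtransient voltages
\[
E'=\col(E_q',E_d'),\qquad E''=\col(E_q'',E_d'')
\]
in $\mathbb R^{2n}$. The mechanical power is $P_m$. The demand $P_d$
and the excitation $E^0=\col(E_f,0)$ are constant. We collect the time
constants and reactances in
\begin{align*}
T'&=\blockdiag(T_d',T_q'),\\
T''&=\blockdiag(T_d'',T_q''),\\
\hat X&=\blockdiag(X_d-X_d',\,X_q-X_q'),\\
\hat X'&=\blockdiag(X_d'-X_d'',\,X_q'-X_q'').
\end{align*}
These matrices and $M$ are diagonal and positive definite. Stator
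resistances and subtransient saliency are neglected.

Let line $l$ have positive end $i$, negative end $k$ and total
reactance $X_l>0$. With the phasors
$\overline E_i''=E_{qi}''+jE_{di}''$, the energy in the lines is
\[
H_L(\eta,E'')=\sum_{l=1}^m\frac1{2X_l}
\big|\overline E_i''-e^{-j\eta_l}\overline E_k''\big|^2 .
\]
The electrical power is $D\nabla_\eta H_L$, and the currents are given
by $\col(-I_d,I_q)=\nabla_{E''}H_L$. The sixth-order multi-machine
model is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=P_m-P_d-D\nabla_\eta H_L,\\
\dot\eta&=D^\top\omega,\\
T'\dot E'&=E^0-E'-\hat X\,\nabla_{E''}H_L,\\
T''\dot E''&=E'-E''-\hat X'\,\nabla_{E''}H_L .
\end{aligned}
\end{equation}
Below we use only that $H_L$ is a $C^2$ function of $(\eta,E'')$.

\section{CLOSED-LOOP SYSTEM}\label{sec:cl}

For $Q=Q^\top>0$, the dispatch problem is
\begin{equation}\label{eq:cost}
\min_{P_m}\ \tfrac12P_m^\top QP_m
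\quad\text{subject to}\quad \one^\top P_m=\one^\top P_d .
\end{equation}
The controller of \cite{source}, based on \cite{trip}, is
\begin{equation}\label{eq:ctrl}
T\dot\theta=-L_c\theta-Q^{-1}\omega,\qquad P_m=Q^{-1}\theta-K\omega .
\end{equation}
Here $T,K>0$ are diagonal, and $L_c=L_c^\top\geq0$ is the Laplacian of
a connected weighted communication graph.

\subsection{Energy Function}

Put $\vartheta=T\theta$ and $x=\col(p,\eta,E',E'',\vartheta)$.
Subscripts $1,\dots,5$ on a vector of this size refer to these five
blocks. The total energy is
\begin{align*}
H(x)={}&\tfrac12p^\top M^{-1}p
+\tfrac12\vartheta^\top T^{-1}\vartheta+H_L(\eta,E'')\\
&+\tfrac12(E'-E^0)^\top\hat X^{-1}(E'-E^0)\\
&+\tfrac12(E'-E'')^\top(\hat X')^{-1}(E'-E'').
\end{align*}
It satisfies
\begin{align*}
\nabla_{E'}H+\nabla_{E''}H&=\hat X^{-1}(E'-E^0)+\nabla_{E''}H_L,\\
\nabla_{E''}H&=(\hat X')^{-1}(E''-E')+\nabla_{E''}H_L .
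\end{align*}
With $\Gamma'=(T')^{-1}\hat X$ and $\Gamma''=(T'')^{-1}\hat X'$, the
closed loop \eqref{eq:model}, \eqref{eq:ctrl} therefore
reads\footnote{This is \cite[(21)]{source}. There $K$ is printed in the
second diagonal block, whereas the controller \cite[(19)]{source}
places it in the first, as here.}
\begin{equation}\label{eq:cl}
\dot x=f(x):=A\nabla H(x)-\col(P_d,0,0,0,0),
\end{equation}
\[
A=\begin{bmatrix}
-K&-D&0&0&Q^{-1}\\
D^\top&0&0&0&0\\
0&0&-\Gamma'&-\Gamma'&0\\
0&0&0&-\Gamma''&0\\
-Q^{-1}&0&0&0&-L_c
\end{bmatrix}.
\]

\subsection{Steady States}\label{sec:ss}

Every point of $\Omega:=\{x:f(x)=0\}$ is optimal, meaning that
$\omega=0$ and $P_m$ solves \eqref{eq:cost}. Indeed, $\dot\eta=0$ makes
$\omega$ a multiple of $\one$, and $\one^\top\dot\vartheta=0$ gives
$\one^\top Q^{-1}\omega=0$, so $\omega=0$. Then $L_c\theta=0$, so the
cost gradient $QP_m=\theta$ is a multiple of $\one$. Also
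$\one^\top\dot p=0$ gives $\one^\top P_m=\one^\top P_d$. These are the
Lagrange conditions of the convex problem \eqref{eq:cost}.

Our hypothesis is \cite[Assumption~2]{source}.

\begin{myass}\label{ass}
The point $\bar x$ belongs to $\Omega$, and $S:=\nabla^2H(\bar x)$ is
positive definite.
\end{myass}

\section{PORT-HAMILTONIAN FORM OF THE JACOBIAN}\label{sec:lin}

Let $F=AS$ be the Jacobian of $f$ at $\bar x$. By \eqref{eq:model}, its
third block column is
\[
\partial f/\partial E'=\col\big(0,0,-(T')^{-1},(T'')^{-1},0\big).
\]
We use this column to give the entry $-\Gamma'$ in position $(3,4)$ of
$A$ a skew-symmetric partner. Define
\[
\Delta=\blockdiag(0,0,T''\Gamma',0,0),\qquad Y=S^{-1}+\Delta>0 .
\]
The only nonzero blocks of $F\Delta$ are $-(T')^{-1}T''\Gamma'$ in
position $(3,3)$ and $\Gamma'$ in position $(4,3)$. Hence
\begin{equation}\label{eq:key}
FY=A+F\Delta=J-R,
\end{equation}
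where $J=-J^\top$ and
\[
R=\blockdiag\big(K,\,0,\,\Gamma'+(T')^{-1}T''\Gamma',\,
\Gamma'',\,L_c\big)\geq0 .
\]

\begin{myprop}\label{prop}
Under Assumption~\ref{ass}, all eigenvalues of the restriction of $F$
to the invariant subspace $\W:=\im A$ have negative real part.
\end{myprop}

\begin{proof}
Suppose $Fv=\lambda v$, where $\re\lambda\geq0$ and $v=Az$ for a
complex vector $z$. We show that $v=0$. Put $w=Y^{-1}v$. By
\eqref{eq:key},
\[
0\leq(\re\lambda)\,w^*Yw=\re(w^*FYw)=-w^*Rw .
\]
Thus $Rw=0$, so $w_1$, $w_3$, $w_4$ and $L_cw_5$ vanish. In particular
$\Delta w=0$, whence $w=Sv$. Reading off the rows and columns of $A$
gives
\[
\lambda v=Aw=\col(Q^{-1}w_5-Dw_2,0,0,0,0)=-A^\top w .
\]
The first block of this vector vanishes too, because $v_1=Mw_1=0$. So
$A^\top w=0$, and $v^*Sv=w^*Az=0$ forces $v=0$.
\end{proof}

\section{MINIMIZING GENERATION COSTS}\label{sec:main}

\begin{mythm}\label{thm}
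Let $P_d$ be constant and let $\bar x$ satisfy Assumption~\ref{ass}.
Then $\bar x$ has a neighborhood in $\mathbb R^{6n+m}$ such that every
solution of \eqref{eq:cl} starting in it exists for all $t\geq0$ and
converges exponentially to a point $x_\infty\in\Omega$. At $x_\infty$
the frequency deviation is zero and $P_m$ solves \eqref{eq:cost}.
\end{mythm}

\begin{proof}
By Proposition~\ref{prop},
$\langle u,v\rangle=\int_0^\infty(e^{Ft}u)^\top e^{Ft}v\,dt$ defines an
inner product on $\W$, and $2\langle v,Fv\rangle=-v^\top v$ there.
Extend it to an inner product on the whole state space, with norm
$\|\cdot\|$. Since $\nabla^2H$ is continuous and the unit sphere of
$\W$ is compact, there are $\alpha,r>0$ such that
\begin{equation}\label{eq:contr}
\langle v,A\nabla^2H(x)v\rangle\leq-\alpha\|v\|^2
\end{equation}
for all $v\in\W$ and all $x$ in the ball $B=\{x:\|x-\bar x\|<r\}$.

Take $x(0)=x_0$ in the neighborhood of $\bar x$ defined by
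\[
\rho(x_0):=\|x_0-\bar x\|+\alpha^{-1}\|f(x_0)\|<r .
\]
The velocity $v=\dot x=A\big(\nabla H(x)-\nabla H(\bar x)\big)$ lies in
$\W$ and satisfies $\dot v=A\nabla^2H(x)v$. As long as $x$ stays in
$B$, \eqref{eq:contr} gives $\frac{d}{dt}\|v\|^2\leq-2\alpha\|v\|^2$,
so
\begin{equation}\label{eq:vel}
\|\dot x(t)\|\leq e^{-\alpha t}\|f(x_0)\| .
\end{equation}
Integrating yields $\|x(t)-\bar x\|\leq\rho(x_0)<r$. The solution
therefore never reaches the boundary of $B$, so it exists and satisfies
\eqref{eq:vel} for all $t\geq0$. Consequently it has a limit
$x_\infty\in B$, with
\[
\|x(t)-x_\infty\|\leq\alpha^{-1}e^{-\alpha t}\|f(x_0)\| .
\]
Finally $f(x_\infty)=\lim_{t\to\infty}\dot x(t)=0$, and $x_\infty$ is
optimal by Section~\ref{sec:ss}.
\end{proof}

Theorem~\ref{thm} contains \cite[Theorem~1]{source}. The following
remarks compare the two and are not needed for the proof.

\begin{myrem}
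The proof in \cite{source} uses the condition \cite[(14)]{source},
which reads $4\Gamma''>\Gamma'$ and holds for typical generators. Under
this condition $-(A+A^\top)/2$ is positive semidefinite with the same
kernel as $R$, so Proposition~\ref{prop} can be proved with $\Delta=0$.
The correction $\Delta$ serves only to remove the condition.

The shifted energy $\bar H$, whose gradient is
$\nabla H(x)-\nabla H(\bar x)$, cannot cover all parameters. Suppose
that $\Gamma'_{ii}>4\Gamma''_{ii}$ for some $i$. This is compatible
with Assumption~\ref{ass}, since neither $\Omega$ nor $H$ depends on
$T'$ or $T''$. Let $w=\col(0,0,e_i,-2e_i,0)$, where $e_i$ is the $i$th
unit vector. At $x=\bar x+\varepsilon S^{-1}w$ we have
\[
\dot{\bar H}=\nabla\bar H^\top A\nabla\bar H
=\varepsilon^2(\Gamma'_{ii}-4\Gamma''_{ii})+o(\varepsilon^2),
\]
so $\bar H$ increases at points arbitrarily close to $\bar x$.
\end{myrem}

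\begin{myrem}
The limit is left undetermined in \cite[Remark~7]{source}. In
Theorem~\ref{thm} it equals $\bar x$ whenever
$\eta(0)-\bar\eta\in\im D^\top$, and in particular when both vectors
have the form $D^\top\delta$ for rotor angles $\delta$.

To see this, let $A^\top w=0$. The third and fourth block rows give
$w_3=w_4=0$. As in Section~\ref{sec:ss}, the second and fifth give
$w_1=0$ and make $w_5$ a multiple of $\one$. Multiplying the first by
$\one^\top$ then gives $w_5=0$, and so $Dw_2=0$. Hence
$\W=(\ker A^\top)^\perp$ contains every vector whose second block lies
in $\im D^\top$. Since $\dot\eta=D^\top\omega$, it contains
$y=x_\infty-\bar x$. By \eqref{eq:contr},
\begin{align*}
0&=\langle y,f(x_\infty)-f(\bar x)\rangle\\
&=\int_0^1\langle y,A\nabla^2H(\bar x+sy)y\rangle\,ds
\leq-\alpha\|y\|^2,
\end{align*}
so $y=0$.
\end{myrem}

\section{CONCLUSIONS}\label{sec:concl}

For the lossless sixth-order network with constant demand and the
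controller \eqref{eq:ctrl}, a positive definite energy Hessian at a
steady state makes the Jacobian Hurwitz on the subspace containing all
velocities. Local exponential convergence to an optimal steady state
follows by integration, for all positive time constants.

The argument concerns this closed loop. It does not replace the
passivity result of \cite{source}, which also serves for other
controllers. We have not estimated the rate or the region of attraction
in terms of the network data, and resistive lines are not covered.

\begin{thebibliography}{99}

\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein.
Arc-length-based Lyapunov tests for convergence and stability with
applications to systems having a continuum of equilibria.
\emph{Math. Control Signals Syst.}, 22:155--184, 2010.

\bibitem{gillis}
N.~Gillis and P.~Sharma.
On computing the distance to stability for matrices using linear
dissipative Hamiltonian systems. arXiv:1611.00595, 2016.

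\bibitem{lanzon}
A.~Lanzon and I.~R. Petersen.
Stability robustness of a feedback interconnection of systems with
negative imaginary frequency response.
\emph{IEEE Trans. Automat. Control}, 53(4):1042--1046, 2008.

\bibitem{markus}
L.~Markus and H.~Yamabe.
Global stability criteria for differential systems.
\emph{Osaka Math. J.}, 12:305--317, 1960.

\bibitem{mehl}
C.~Mehl, V.~Mehrmann, and M.~Wojtylak.
Linear algebra properties of dissipative Hamiltonian descriptor
systems. arXiv:1801.02214, 2018.

\bibitem{nishino}
T.~Nishino, Y.~Onishi, and T.~Ishizaki.
Small-signal stability condition of inverter-integrated power systems:
Closed-form expression by stationary power flow variables.
arXiv:2503.20276, 2025.

\bibitem{pruss}
J.~Pr\"uss, G.~Simonett, and R.~Zacher.
On convergence of solutions to equilibria for quasilinear parabolic
problems. arXiv:0807.1539, 2008.

\bibitem{source}
T.~Stegink, C.~De~Persis, and A.~van~der~Schaft.
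Optimal power dispatch in networks of high-dimensional models of
synchronous machines. arXiv:1603.06688, 2016.

\bibitem{energy}
T.~Stegink, C.~De~Persis, and A.~van~der~Schaft.
An energy-based analysis of reduced-order models of (networked)
synchronous machines. arXiv:1809.05019, 2018.

\bibitem{trip}
S.~Trip, M.~B\"urger, and C.~De~Persis.
An internal model approach to (optimal) frequency regulation in power
grids with time-varying voltages.
\emph{Automatica}, 64:240--253, 2016.

\bibitem{weit}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh.
Exponential convergence under distributed averaging integral frequency
control. arXiv:1608.03798, 2016.

\end{thebibliography}

\end{document}
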